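\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nm}[2]{\|#1\|_{#2}}
\DeclareMathOperator{\err}{err}
\def\na{\nabla}
\def\pa{\partial}
\def\Om{\Omega}
\def\Ga{\Gamma}
\def\del{\delta}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Divergence of the Deep Nitsche Method]{Deep Nitsche Method: Smooth Problems Whose Minimizers Diverge for Every Choice of the Penalty Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds for the Deep Nitsche Method of Liao and Ming that hold for all penalty parameters at once. They concern global minimization of the exactly integrated energy for the Poisson equation. Consider tanh ResNets in dimension $d\ge2$ with width $m\ge d+2$, $l$ blocks and all parameters in $[-B,B]$. For a Baire generic pair of a smooth domain and a smooth solution, the gradient error with the best penalty parameter grows like $(1+m^2B^2)^{l/2+o(l)}$ along a sequence of depths. The penalty method converges with the same networks. We also treat a mixed problem whose solution and Dirichlet boundary range over bounded sets of $C^s$, with an integer $2\le s<2(d-1)$. For shallow cosine networks with $n$ unrestricted neurons, the worst-case error has exact order $n^{1-s/(d-1)}$.
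\end{abstract}

\subjclass{65N12, 65N15, 41A46, 68T07}
\keywords{Deep Nitsche Method, penalty parameter, inverse trace inequality, lower bounds, curse of dimensionality.}
\maketitle

\section{Introduction}
The Deep Ritz Method~\cite{EYu} minimizes an energy over neural networks and imposes Dirichlet conditions by a penalty. The penalty causes a consistency error, which is estimated in~\cite{Duan,MZ}. To remove this error, {\sc Liao} and {\sc Ming}~\cite{LM} minimize the energy of {\sc Nitsche}~\cite{Nitsche} instead. They assume an inverse trace inequality with constant $\gamma$ and prove an error estimate for penalty parameters $\beta\gtrsim\gamma^2$. The estimate contains the boundary approximation error multiplied by $\sqrt\beta$. They leave open both the inverse trace inequality and the rate of convergence. One may hope that a better analysis, or a better choice of $\beta$, would give a rate for all smooth problems.

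Several obstacles for neural variational methods are known. Bernstein inequalities can fail for networks~\cite{HSX}, minimizers may not exist although minimizing sequences converge~\cite{Fernandez,Zuazua}, and sampled losses may have many minimizers~\cite{Langer}. None of these prevents convergence when the parameters are bounded, the integrals are exact and $\beta$ is well chosen.

The work closest to ours concerns unfitted finite elements. {\sc de Prenter}, {\sc Lehrenfeld} and {\sc Massing}~\cite{PLM} observed that cut elements of thickness $\eps$ force a large Nitsche parameter. They gave computations and a heuristic argument showing that the $H^1$ error can then grow like $\eps^{-1/2}$. The mechanism below is a relative of theirs. A network has no mesh, but it can create a thin layer by itself.

In this work, we show that no choice of $\beta$ makes the method convergent for all smooth problems. Take the tanh ResNets of~\cite{LM} in dimension $d\ge2$, with fixed width at least $d+2$ and a fixed bound on all parameters. For a generic smooth domain and solution, the error of every global minimizer grows exponentially along a sequence of depths, whatever $\beta$ is, and we find the exact exponent. The penalty method converges on the same trial sets.

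The reason is a conflict between two demands on $\beta$. The trial set contains very thin boundary layers. Unless $\beta$ is very large, the flux term in the energy rewards the minimizer for forming one. If $\beta$ is very large, the minimizer accepts a large interior error to fit the boundary data. Now wrinkle the boundary and the data slightly, with one and the same pattern. The network has too few parameters to store the pattern, but it can read the pattern off the position of the boundary by means of a steep layer. Thus the gradient is large in both cases.

For shallow networks the same conflict gives a smoothness threshold that grows with the dimension. For cosine networks without weight restrictions, the inverse trace inequality holds with $\gamma=O(n)$, so the theory of~\cite{LM} applies. We show that its bound cannot be improved in the worst case over mixed problems of smoothness $2\le s<2(d-1)$. For $d\ge3$, the worst-case error tends to zero exactly when $s>d-1$. A slightly weaker lower bound holds for every analytic nonpolynomial activation. To our knowledge, these are the first lower bounds for the method that cover all $\beta$ and exceed the approximation error.

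We fix the notation in \S~\ref{sec:form}, treat ResNets in \S~\ref{sec:res} and shallow networks in \S~\ref{sec:shallow}, and discuss the scope of the results in the last section.

\section{Nitsche's Energy and the Error of the Method}\label{sec:form}
Let $\Om\subset\R^d$ be a bounded Lipschitz open set with outer normal $\nu$, and let $\Ga\subset\pa\Om$. A smooth function $u$ determines the data of the problem
\[
-\Delta u=f\ \text{ in }\Om,\qquad u=g_D\ \text{ on }\Ga,\qquad \pa_\nu u=g_N\ \text{ on }\pa\Om\setminus\Ga.
\]
We write $\nm{\cdot}{S}$ for the norm of $L^2(S)$. Given $\beta>0$ and a trial set $\mc H$, the method minimizes
\[
I[v]=\frac12\nm{\na v}{\Om}^2+\frac\beta2\nm{g_D-v}{\Ga}^2+\int_\Ga(g_D-v)\pa_\nu v-\int_\Om fv-\int_{\pa\Om\setminus\Ga}g_Nv
\]
over $\mc H$. By Green's formula, as in~\cite[Lemma 2.1]{LM}, $I[v]$ differs by a constant from $J[v-u]$, where
\[
J[e]=\frac12\nm{\na e}{\Om}^2-\int_\Ga e\,\pa_\nu e+\frac\beta2\nm{e}{\Ga}^2.
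\]

We measure the error in the way most favorable to the method:
\begin{equation}\label{eq:err}
\err(\mc H)=\inf_\beta\ \inf_{(v_j)}\ \liminf_{j\to\infty}\nm{\na(u-v_j)}{\Om}.
\end{equation}
Here $\beta$ runs over all positive values for which $I$ is bounded below on $\mc H$, the sequence $(v_j)$ runs over all minimizing sequences, and $\inf\emptyset=\infty$. Thus $\beta$ may be tuned with full knowledge of $u$. If $\mc H$ is compact in $C^1$, then~\eqref{eq:err} is the infimum of the errors of all global minimizers for all $\beta>0$.

Both lower bounds use the following observations. We write $x=(y,t)\in\R^{d-1}\times\R$.

\begin{lemma}\label{lem:basic}
Let $e\in C^1(\overline\Om)$.
\begin{enumerate}
\item[(a)] If $\nm{\pa_\nu e}{\Ga}\le\frac\beta4\nm{e}{\Ga}$, then $J[e]\ge\frac\beta4\nm{e}{\Ga}^2$.
\item[(b)] Let $\Ga$ contain the graph of $h$ over a cube $Q$. If $0\le h_1-h\le\tau$ and the region between the graphs of $h$ and $h_1$ lies in $\Om$, then
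\[
\nm{e}{\Ga}\ge\nm{e(\cdot,h_1)}{Q}-\sqrt\tau\,\nm{\na e}{\Om}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Cauchy--Schwarz inequality. For (b), use $\nm{e}{\Ga}\ge\nm{e(\cdot,h)}{Q}$ and $|e(y,h_1)-e(y,h)|^2\le\tau\int_h^{h_1}|\pa_te|^2\,dt$.
\end{proof}

The penalty method omits the term $\int_\Ga(g_D-v)\pa_\nu v$ from $I$. For comparison we record a standard estimate; see~\cite{Duan,MZ} for finer ones.

\begin{lemma}\label{lem:pen}
For every minimizing sequence $(v_j)$ of the penalty method and every $w\in\mc H$,
\[
\limsup_{j\to\infty}\nm{\na(u-v_j)}{\Om}^2\le\nm{\na(u-w)}{\Om}^2+2\beta\nm{u-w}{\Ga}^2+2\beta^{-1}\nm{\pa_\nu u}{\Ga}^2.
\]
\end{lemma}

\begin{proof}
By Green's formula, twice the penalty energy of $v$ differs by a constant from $\nm{\na(v-u)}{\Om}^2+\beta\nm{v-u+\beta^{-1}\pa_\nu u}{\Ga}^2$.
\end{proof}

\section{Divergence for ResNets}\label{sec:res}
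Fix $d\ge2$, a width $m\ge d+2$ and a bound $0<B<\infty$, and put
\[
q=1+m^2B^2,\qquad X=[-1,1]^d.
\]
The ResNet of~\cite{LM} has states $S_i(x)\in\R^m$ and output $v$ given by
\begin{gather*}
S_0=\tanh(W_1x+b_1),\qquad v=W_2S_l+b_2,\\
S_i=S_{i-1}+\tanh\bigl(W_{2,i}\tanh(W_{1,i}S_{i-1}+b_{1,i})+b_{2,i}\bigr),\quad 1\le i\le l.
\end{gather*}
Let $\mc H_l$ be the set of outputs for which all entries of all weights and biases lie in $[-B,B]$. It is compact in $C^1(X)$, so minimizers exist for every $\beta$. A block with zero parameters is the identity, so $\mc H_l\subset\mc H_{l+1}$.

A \emph{problem} is a pair $(\rho,u)\in C^\infty(X)^2$ such that $\rho<0$ on $\pa X$, $\max\rho>0$, and $\na\rho\ne0$ wherever $\rho=0$. It stands for the pure Dirichlet problem with solution $u$ on
\[
\Om=\{\rho>0\},\qquad\Ga=\pa\Om=\{\rho=0\}.
\]
The problems form an open subset $\mc P$ of the Fr\'echet space $C^\infty(X)^2$. Hence $\mc P$ is a Baire space.

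\begin{theorem}\label{thm:res}
Let $d\ge2$, $m\ge d+2$ and $0<B<\infty$.
\begin{enumerate}
\item[(i)] Let $\eps>0$ and let $U\subset\mc P$ be nonempty and open. For every sufficiently large integer $L$, there is a nonempty open subset of $U$ on which
\begin{equation}\label{eq:run}
\err(\mc H_l)\ge q^{(1/2-\eps)L}\qquad\text{for all } l\text{ with } L\le l\le\exp(\sqrt L).
\end{equation}
\item[(ii)] For each problem there is $C$ such that $\err(\mc H_l)\le C\sqrt l\,q^{l/2}$ for all $l\ge1$.
\item[(iii)] For every problem in a dense $G_\delta$ subset of $\mc P$ and every $\eps>0$, the bound~\eqref{eq:run} holds for infinitely many $L$. For these problems,
\[
\limsup_{l\to\infty}\,\err(\mc H_l)^{1/l}=\sqrt{1+m^2B^2}.
\]
\item[(iv)] There is a sequence $\beta_l$ such that, for every problem, the minimizers $v_l\in\mc H_l$ of the penalty method satisfy $\nm{\na(u-v_l)}{\Om}\to0$.
\end{enumerate}
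\end{theorem}

No inverse trace inequality is assumed, and the values of $\beta$ covered include all those permitted in~\cite{LM}. By (iii), the error of a generic problem tends to infinity along a set of depths of upper density one.

Removing the bound $B$ does not help. For $v=\exp(\lambda x_1)$ with $\lambda\ge1$, Green's formula and the trace inequality give $J[v]\le(-\frac32\lambda^2+C\beta\lambda)\nm{v}{\Om}^2$, which is negative for large $\lambda$. This $v$ is the limit of $\frac12\exp(2b)(1+\tanh(\lambda x_1/2-b))$ as $b\to\infty$. Taking large multiples shows that, without bounds on the parameters, $\inf I=-\infty$ for every $\beta$.

\subsection{Properties of the trial set}
The first lemma says that $\mc H_l$ has only polynomial entropy, even at an exponentially small scale.

\begin{lemma}\label{lem:size}
There is $C=C(d,m,B)$ such that every $v\in\mc H_l$, $l\ge1$, satisfies
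\[
|v|\le Cl,\qquad|\na v|\le Cq^l,\qquad|\na^2v|\le Cq^{2l}\qquad\text{on }X.
\]
Moreover, $\mc H_l$ is covered by at most $\exp(Cl^2)$ balls of radius $q^{-l}$ in $C(X)$.
\end{lemma}

\begin{proof}
In the maximum norm of $\R^m$, a block moves each point by at most $1$. Its first derivative has norm at most $q$, and its second derivative is bounded. This gives the first two bounds. The suprema $M_i$ of the second derivatives of $S_i$ satisfy $M_{i+1}\le qM_i+Cq^{2i}$, which gives the third because $q>1$.

There are at most $Cl$ parameters, and the derivative of $v(x)$ with respect to each is at most $Clq^l$ in modulus. A parameter grid of spacing $c\,l^{-2}q^{-2l}$ therefore gives the cover.
\end{proof}

Next we build boundary layers by iteration. Iterated tanh layers are also used to produce steep functions in~\cite{GT}. Let $F_k$ be the $k$th iterate of
\[
F(r)=r+\tanh\bigl(mB\tanh(mBr)\bigr).
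\]
The function $F$ is odd, increasing and concave on $[0,\infty)$, and hence so is $F_k$. Also $F'(0)=q$ and $|F(r)-r|\le1$. Using $F_k'(r)\le F_k(r)/r$ and the recursion for second derivatives above, we obtain
\begin{equation}\label{eq:F}
\begin{gathered}
F_k(0)=0,\qquad F_k'(0)=q^k,\qquad|F_k(r)|\le|r|+k,\\
0<F_k'(r)\le\min(q^k,1+k/|r|),\qquad|F_k''|\le Cq^{2k}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:dense}
There is a dense set of problems $(\rho_0,u_0)\in\mc P$, each with an integer $l_0$ and a constant $C$, such that for $k\ge1$
\begin{gather}
u_0+aF_k(\rho_0)+b\in\mc H_{l_0+k}\qquad\text{whenever }|a|,|b|\le B,\label{eq:member}\\
\nm{\na(F_k\circ\rho_0)}{X}^2\le Ckq^k.\label{eq:layer}
\end{gather}
\end{lemma}

\begin{proof}
Choose the input layer so that $S_0=(z,0)$, where $z_i=\tanh(Bx_i)$ for $1\le i\le d$. Let $w\in[-B,B]^d$, $|b|\le B$ and $a\in\R$. For a large integer $M$, one block can add $\tanh(\frac aM\tanh(w\cdot z+b))$ to either of the last two components and leave the other components unchanged. Then $M$ such blocks add a function that tends to $a\tanh(w\cdot z+b)$ in $C^\infty(X)$ as $M\to\infty$.

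Choose $b\in(-B,B)$ at which no derivative of $\tanh$ vanishes. Differentiation in $w$ at $0$ shows that the closed span of the functions $\tanh(w\cdot z+b)$ contains all polynomials in $z$. It is therefore $C^\infty(X)$. Thus the last two components of a state $S=S_{l_0}$ can approximate any two smooth functions while the others stay fixed. Consequently the pairs
\[
\rho_0=\frac1m\sum_{j=1}^mS^{(j)},\qquad u_0=\frac B2\bigl(S^{(m)}-S^{(m-1)}\bigr)
\]
are dense in $C^\infty(X)^2$. We keep those in $\mc P$.

Append $k$ blocks with all weights equal to $B$ and all biases zero. Each adds the same number to all components. It thus preserves their differences and replaces their mean $r$ by $F(r)$. The function in~\eqref{eq:member} is obtained with output weights of modulus at most $B/2+|a|/m\le B$.

Since $0$ is a regular value of $\rho_0$, the set $\{|\rho_0|<r\}$ has volume at most $Cr$ for all $r>0$. Hence
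\[
\int_X\min(q^k,k/|\rho_0|)^2\le\int_0^{q^k}2\lambda\,\frac{Ck}\lambda\,d\lambda=2Ckq^k,
\]
and~\eqref{eq:layer} follows from~\eqref{eq:F}.
\end{proof}

The wrinkles come from the classical bump construction in the theory of metric entropy~\cite{KT}.

\begin{lemma}\label{lem:pattern}
Let $Q\subset\R^{d-1}$ be an open cube and $K$ a positive integer. Let $\mc F\subset L^2(Q)$ have fewer than $\exp(K^{d-1}/8)$ elements. Then there is $G\in C_c^\infty(Q)$ with
\[
|G|\le1,\qquad\nm{G}{C^j}\le C_jK^j\quad(j\ge0),\qquad\nm{G-\varphi}{Q}\ge c\quad(\varphi\in\mc F),
\]
where $c>0$ depends only on $Q$, and $C_j$ only on $Q$ and $j$.
\end{lemma}

\begin{proof}
Fix a nonzero $\chi\in C_c^\infty(Q)$ with $|\chi|\le1$. Divide $Q$ into $K^{d-1}$ equal cubes $Q_i$, and let $\chi_i$ be the rescaled copy of $\chi$ on $Q_i$. Put $G=\sum_i\pm\chi_i$ with independent fair signs. For each $\varphi$ and $i$, at least one sign gives $\nm{G-\varphi}{Q_i}\ge\nm{\chi_i}{Q_i}$. By Hoeffding's inequality this happens on at least a quarter of the cubes, except with probability at most $\exp(-K^{d-1}/8)$. In that case $\nm{G-\varphi}{Q}\ge\nm{\chi}{Q}/2$. A union bound completes the proof.
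\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:res}\,(i)]
Choose $(\rho_0,u_0)\in U$ and $l_0$ as in Lemma~\ref{lem:dense}. Fix $0<\theta<1/12$ with $6\theta\le\eps$, and set
\[
\kappa=q^L,\qquad\del=\kappa^{-\theta},\qquad\tau=\frac1{\kappa\del^3},\qquad N=\lfloor\exp(\sqrt L)\rfloor,\qquad\omega=q^{-2N}.
\]
Then $\omega\le\kappa^{-2}\le\tau\le\del^2$, and $N^j\del\to0$ as $L\to\infty$ for every $j$. Throughout, $L$ is sufficiently large. The constants $c,C>0$ may depend on $d,m,B,\theta,l_0$ and $(\rho_0,u_0)$, but not on $L$, $l$, $\beta$ or the perturbed problem.

\emph{Step 1. The perturbed problems.}
After a permutation and reflection of the coordinates, there is a small box $Z=\overline Q\times[t_-,t_+]$ in the interior of $X$ with the following properties. On $Z$ we have $\pa_t\rho_0\ge c_0>0$. The zero set of $\rho_0$ in $Z$ is the graph of a function $h_0:\overline Q\to(t_-,t_+)$. Finally, $\rho_0$ has a zero outside $Z$. Put $h_1=h_0+2\tau/c_0$.

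Let $\mc F$ consist of the functions $\del^{-2}(v^*-u_0)(\cdot,h_1)$, where $v^*$ runs over the centers of the cover of $\mc H_N$ in Lemma~\ref{lem:size}. Lemma~\ref{lem:pattern} applies with $K=N^3$. Since $q^{-N}=o(\del^2)$, it gives $G$ with
\begin{equation}\label{eq:far}
\nm{(v-u_0)(\cdot,h_1)-\del^2G}{Q}\ge c\del^2\qquad\text{for all }v\in\mc H_N.
\end{equation}
Fix $\chi\in C_c^\infty(t_-,t_+)$ with $0\le\chi\le1$ and $\chi=1$ near the range of $h_0$. Put $g(y,t)=\chi(t)G(y)$. Let $V$ be the open set of problems $(\rho,u)\in U$ with
\begin{equation}\label{eq:V}
\nm{\rho-(\rho_0-\tau g)}{C^2}<\omega,\qquad\nm{u-(u_0+\del^2g)}{C^2}<\omega.
\end{equation}
Both $\tau g$ and $\del^2g$ tend to zero in $C^\infty(X)$, so $V$ is nonempty.

Fix $(\rho,u)\in V$. On $\Ga$ we have
\begin{equation}\label{eq:onG}
|\rho_0-\tau g|<\omega,\qquad|\rho_0|\le2\tau.
\end{equation}
Since $(\rho,u)\to(\rho_0,u_0)$ in $C^2$ uniformly over $V$, we also have
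\[
|\na\rho|\ge c\ \text{ and }\ \pa_\nu\rho_0\le-c\ \text{ on }\Ga,\qquad|\Ga|\le C,\qquad|\Ga\setminus Z|\ge c.
\]
In $Z$ the domain is given by $t>h(y)$ for some function $h$, and~\eqref{eq:onG} implies $0\le h_1-h\le C\tau$.

Let $L\le l\le N$ and $\beta>0$. Let $v$ minimize $I$ over $\mc H_l$, and put $e=v-u$. It suffices to derive a contradiction from
\begin{equation}\label{eq:contra}
\nm{\na e}{\Om}^2\le\kappa\del^{12}.
\end{equation}

\emph{Step 2. The error on the boundary.}
On the graph of $h_1$ we have $u=u_0+\del^2G+O(\omega)$. Lemma~\ref{lem:basic}(b), \eqref{eq:far} and~\eqref{eq:contra} give
\begin{equation}\label{eq:misfit}
\nm{e}{\Ga}\ge c\del^2-C\omega-C\del^{9/2}\ge c\del^2.
\end{equation}
Apply the divergence theorem to $|\na e|^3\na\rho$. With Lemma~\ref{lem:size} we get
\[
\int_\Ga|\na e|^3\le C\int_\Om\bigl(|\na e|+|\na^2e|\bigr)|\na e|^2\le Cq^{2l}\kappa\del^{12}\le Cq^{3l}\del^{12}.
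\]
By H\"older's inequality,
\begin{equation}\label{eq:flux}
\nm{\pa_\nu e}{\Ga}\le Cq^l\del^4.
\end{equation}

\emph{Step 3. The parameter $\beta$ must be large.}
Let $k=l-l_0$ and $w=u_0+\del F_k(\rho_0)-B$. Then $w\in\mc H_l$ by~\eqref{eq:member}. Put $r=w-u$. Since $l\del\to0$, we have $-2B\le r\le-B/2$ on $\Ga$. Also $\pa_\nu r=\del F_k'(\rho_0)\pa_\nu\rho_0+O(1)$. Thus
\[
r\,\pa_\nu r\ge c\del F_k'(\rho_0)-C\qquad\text{on }\Ga.
\]
On $\Ga\setminus Z$ we have $|\rho_0|<\omega$, and so $F_k'(\rho_0)\ge q^k-Cq^{2k}\omega\ge cq^l$. On the rest of $\Ga$ we use $F_k'>0$. Together with~\eqref{eq:layer}, this yields
\[
J[r]\le Cl\del^2q^l-c\del q^l+C+C\beta.
\]
On the other hand, $|e|\le Cl$ and~\eqref{eq:flux} give $J[e]\ge-Cl\del^4q^l$. Minimality means $J[e]\le J[r]$. Since $l\del\to0$ and $\del q^l\to\infty$, we conclude that
\begin{equation}\label{eq:beta}
\beta\ge c\del q^l\ge c\del\kappa.
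\end{equation}

\emph{Step 4. A layer that fits the data.}
Now choose $k$ with $\kappa\del^4\le q^k<q\kappa\del^4$. Then $1\le k\le L-l_0$. Put
\[
a=\frac{\del^2}{\tau q^k}\le\del,\qquad w=u_0+aF_k(\rho_0)\in\mc H_l,\qquad r=w-u.
\]
Note that $aq^k=\kappa\del^5$ and $q^k\tau\le q\del$. Taylor's formula and~\eqref{eq:onG} give, on $\Ga$,
\[
aF_k(\rho_0)=\frac{\del^2}\tau\rho_0+O(aq^{2k}\tau^2)=\del^2g+O(\del^3).
\]
Hence $|r|\le C\del^3$ on $\Ga$ by~\eqref{eq:V}. Moreover $|\na r|\le C\kappa\del^5$, and~\eqref{eq:layer} gives $\nm{\na r}{\Om}^2\le CL\kappa\del^6$. By minimality and~\eqref{eq:beta},
\begin{equation}\label{eq:upper}
J[e]\le J[r]\le CL\kappa\del^6+C\kappa\del^8+C\beta\del^6\le CL\beta\del^5.
\end{equation}

However, \eqref{eq:flux}, \eqref{eq:beta} and~\eqref{eq:misfit} give $\nm{\pa_\nu e}{\Ga}\le C\beta\del^3\le\frac\beta4\nm{e}{\Ga}$. By Lemma~\ref{lem:basic}(a), $J[e]\ge c\beta\del^4$. This contradicts~\eqref{eq:upper}, because $L\del\to0$. Therefore $\nm{\na e}{\Om}>\kappa^{1/2-6\theta}$, which proves~\eqref{eq:run} on $V$.
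\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}\,(ii)--(iv)]
Take $\beta=1$ and compare a minimizer with $0\in\mc H_l$. By Lemma~\ref{lem:size}, its error satisfies
\[
\tfrac12\nm{\na e}{\Om}^2\le J[-u]+\nm{e}{\Ga}\nm{\pa_\nu e}{\Ga}\le Clq^l.
\]
This is (ii).

Let $O_j$ be the interior of the set of problems that satisfy~\eqref{eq:run} with $\eps=1/j$ for some $L\ge j$. By (i), $O_j$ is dense. By Baire's theorem so is $\bigcap_jO_j$. Together with (ii), this proves (iii).

The smooth functions with $\nm{u}{C^2}\le j$ form a totally bounded subset of $C^1(X)$. By Lemma~\ref{lem:dense}, there are increasing integers $l_j$ such that each of these functions is within $1/j$ of $\mc H_{l_j}$ in $C^1(X)$. Set $\beta_l=j$ for $l_j\le l<l_{j+1}$. For any fixed problem and large $j$, Lemma~\ref{lem:pen} bounds the squared error by $C/j$. This is (iv).
\end{proof}

\section{Rates for Shallow Networks}\label{sec:shallow}
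Let $\sigma:\R\to\R$ be real analytic and not a polynomial. For $0<B\le\infty$, put
\[
\Sigma_n=\Bigl\{a_0+\sum_{i=1}^na_i\sigma(w_i\cdot x+b_i)\ \Big|\ a_i,b_i\in\R,\ w_i\in\R^d,\ |w_i|\le B\Bigr\}.
\]
Let $Q=(-\frac12,\frac12)^{d-1}$ and $Q'=[-\frac18,\frac18]^{d-1}$. We consider the mixed problem on
\[
\Om=\{(y,t)\mid y\in Q,\ h(y)<t<1\},\qquad\Ga=\{(y,h(y))\mid y\in Q\}.
\]
Fix an integer $s\ge2$. Let $\mc R_n$ be the supremum of $\err(\Sigma_n)$ over all smooth $h$ supported in $Q'$ and all smooth $u$ with
\[
\nm{h}{C^s(\R^{d-1})}\le1/4,\qquad\nm{u}{C^s(\R^d)}\le1.
\]

\begin{theorem}\label{thm:shallow}
The following bounds hold for $n\ge n_0$, where $n_0$ and $c,C>0$ depend only on $d$ and $s$.
\begin{enumerate}
\item[(i)] If $2\le s<2(d-2)$, then $\mc R_n\ge c\,n^{1-s/(d-2)}$ for all $\sigma$ and $B$ as above.
\item[(ii)] If $\sigma=\cos$, $B=\infty$ and $2\le s<2(d-1)$, then
\[
c\,n^{1-s/(d-1)}\le\mc R_n\le C\,n^{1-s/(d-1)}.
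\]
\end{enumerate}
Moreover, for $\sigma=\cos$, $B=\infty$, $d\ge3$ and any integer $s\ge2$, we have $\mc R_n\to0$ if and only if $s>d-1$.
\end{theorem}

For instance, in dimension $100$ the worst-case error over problems of class $C^{97}$ tends to infinity for every activation considered here. The upper bound in (ii) is the term $\sqrt\beta\nm{u-v}{\Ga}$ of~\cite[Theorem 2.3]{LM} with $\beta$ of order $n^2$. That term therefore gives the true order of the error, even if only the gradient is measured.

\subsection{Stability forces a large parameter}
The next lemma is a converse to the usual stability argument. It derives an inverse trace inequality from the assumption that the energy is bounded below.

\begin{lemma}\label{lem:stab}
Let $h$ be supported in $Q'$, with $0\le h\le\tau\le1/4$, $\tau>0$ and $|\na h|\le1/2$. Suppose that $I$ is bounded below on $\Sigma_n$, and put $\mu=(2+12\beta\tau)/\sqrt\tau$. For $v\in\Sigma_n$, $x_0\in\R^d$ and $|\xi|\le1$, the function $\psi(t)=v(x_0+t\xi)$ satisfies
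\begin{equation}\label{eq:nik}
\max_{[0,1]}|\psi'|\le2\mu\nm{\psi'}{(0,1)}.
\end{equation}
Moreover, $\nm{\pa_\nu v}{\Ga}\le C(d)\mu\nm{\na v}{\Om}$.
\end{lemma}

\begin{proof}
Since $\Sigma_n$ is a cone and $J[\lambda v-u]=\lambda^2J[v]+O(\lambda)$ as $\lambda\to\infty$, we have $J\ge0$ on $\Sigma_n$.

We may assume that $\psi$ is not constant. Let $|\psi'|$ attain its maximum $2M$ on $[0,1]$ at $t_0$. Choose the two signs in $\eta(t)=\pm(\psi(t_0\pm t/2)-\psi(t_0))$ so that $t_0\pm1/2\in[0,1]$ and $\eta'(0)=M$. Then $|\eta'|\le M$ on $[0,1]$, and $A:=\nm{\eta'}{(0,1)}\le\nm{\psi'}{(0,1)}$.

Put $a=\sqrt\tau A$, so that $|\eta(h)|\le a$. The function $z(y,t)=\eta(t)-a$ belongs to $\Sigma_n$. Since $h=0$ outside $Q'$ and $|Q'|\le1/4$,
\[
-\int_\Ga z\,\pa_\nu z=\int_Q(\eta(h)-a)\eta'(h)\,dy\le-\frac34aM+\frac14\cdot2aM=-\frac{aM}4.
\]
Also $|\Ga|\le\sqrt5/2$. Thus $0\le J[z]\le A^2/2-aM/4+3\beta a^2$. This says $M\le\mu A$, which proves~\eqref{eq:nik}.

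Apply~\eqref{eq:nik} with $x_0=(y,h(y))$. Take $\xi=\mathbf e_d/4$ for $y\in Q$, and also $\xi=(\mathbf e_i+\mathbf e_d)/4$, $i<d$, for $y\in Q'$, where the $\mathbf e_i$ are the coordinate vectors. The height above the graph of $h$ increases strictly in these directions. Hence each map $(y,t)\mapsto(y,h(y))+t\xi$, $0<t<1$, is injective with values in $\Om$. Its Jacobian is at least $1/8$. Squaring and integrating in $y$ bounds $\pa_tv$ on $\Ga$, and $\na v$ on the part of $\Ga$ over $Q'$, by $C\mu\nm{\na v}{\Om}$ in $L^2$. On the rest of $\Ga$ we have $\pa_\nu v=-\pa_tv$.
\end{proof}

The layer is now a polynomial. Choose $b$ at which no derivative of $\sigma$ vanishes. As $\eps\to0$,
\[
\eps^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b+j\eps t)\to\sigma^{(k)}(b)t^k.
\]
This standard device~\cite{Pinkus} shows that every polynomial in $t$ of degree at most $n$ is a limit of elements of $\Sigma_n$, in $C^1$ on bounded sets. With the Legendre polynomials $P_k$, define $\phi$ by
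\[
\phi(0)=0,\qquad\phi'(t)=\frac1{n^2}\sum_{k=0}^{n-1}(2k+1)P_k(1-2t).
\]
Orthogonality and the bounds $|P_k|\le1$ and $|P_k'|\le k(k+1)/2$ on $[-1,1]$ give
\begin{equation}\label{eq:phi}
\phi'(0)=1,\qquad\nm{\phi'}{(0,1)}=1/n,\qquad|\phi'|\le1,\quad|\phi''|\le n^2\ \text{ on }[0,1].
\end{equation}

\begin{lemma}\label{lem:wrinkle}
Let $G=G_n$ be smooth functions supported in $Q'$, with $0\le G\le1$ and $\max|\na G|=o(n)$. Suppose that, for a fixed $c_0>0$,
\begin{equation}\label{eq:slice}
\nm{G-v(\cdot,t)}{Q}\ge c_0\qquad\text{for all }v\in\Sigma_n,\ t\in\R.
\end{equation}
Then there are $T,c>0$, depending only on $c_0$ and $d$, such that the problem with $h=T^2n^{-2}G$ and $u(y,t)=G(y)$ has $\err(\Sigma_n)\ge cn$ for all large $n$.
\end{lemma}

\begin{proof}
Let $\tau=T^2/n^2$, with $T\ge48$ to be chosen. Let $\beta$ be any value for which $I$ is bounded below. Lemma~\ref{lem:stab} applies for large $n$. By passage to the limit, \eqref{eq:nik} holds for $\psi=\phi$, so $\mu\ge n/2$. It follows that
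\begin{equation}\label{eq:bt}
\beta\tau\ge T/48\ge1,\qquad\mu\le14\beta\sqrt\tau.
\end{equation}

Let $\Lambda\ge1$, $\vartheta=1/(\Lambda T^2)$ and $w(y,t)=\phi(\vartheta t)/(\vartheta\tau)$. By~\eqref{eq:phi},
\[
\nm{\na w}{\Om}^2\le\frac\Lambda\tau,\qquad|\na w|\le\frac1\tau,\qquad|w-u|\le\frac{n^2\vartheta\tau}2=\frac1{2\Lambda}\ \text{ on }\Ga.
\]
For large $n$ we also have $|\na u|^2\le1/\tau$. Since $w$ is a $C^1$ limit of elements of $\Sigma_n$,
\[
\inf_{v\in\Sigma_n}J[v-u]\le J[w-u]\le C\Bigl(\frac\Lambda\tau+\frac\beta{\Lambda^2}\Bigr)\le C\beta\Bigl(\frac\Lambda T+\frac1{\Lambda^2}\Bigr),
\]
with an absolute constant $C$. Choose first $\Lambda$ and then $T$ so that the right-hand side is at most $\beta c_0^2/32$.

Suppose that $v\in\Sigma_n$ and that $e=v-u$ satisfies $\nm{\na e}{\Om}\le c_1/\sqrt\tau$, where $0<c_1\le c_0/2$. Lemma~\ref{lem:basic}(b) with $h_1=\tau$ and~\eqref{eq:slice} give $\nm{e}{\Ga}\ge c_0/2$. For large $n$ we have $\nm{\na v}{\Om}\le2c_1/\sqrt\tau$. Lemma~\ref{lem:stab} and~\eqref{eq:bt} then give
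\[
\nm{\pa_\nu e}{\Ga}\le C(d)c_1\beta+o(n)\le\beta c_0/8,
\]
provided $c_1$ is small in terms of $c_0$ and $d$. Here we used $\beta\ge n^2/T^2$. By Lemma~\ref{lem:basic}(a), $J[e]\ge\beta c_0^2/16$. A minimizing sequence therefore has only finitely many such terms, and $\err(\Sigma_n)\ge c_1n/T$.
\end{proof}

\subsection{Proof of the rates}
For part (i) of the theorem we use three known facts about functions of $p\ge2$ variables. A ridge function is a function of the form $y\mapsto\varrho(w\cdot y)$ with $\varrho$ continuous.
\begin{enumerate}
\item[(A)] For a ball $D$ and every $n$, some $f$ in the unit ball of $W^{s,\infty}(D)$ has $L^2(D)$ distance at least $c(D,s)n^{-s/(p-1)}$ from all sums of $n$ ridge functions. See~\cite[Theorem 1.1]{GSSV}, which extends~\cite{Maiorov}.
\item[(B)] Every polynomial of degree at most $K$ is a sum of $\binom{K+p-1}{p-1}$ ridge functions~\cite{Pinkus}.
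\item[(C)] For $f\in C^s(\R^p)$ supported in a fixed ball, some polynomial $P$ of degree at most $K$ satisfies $\nm{f-P}{C^j(Q')}\le CK^{j-s}\nm{f}{C^s}$ for $0\le j\le s$~\cite{BBL}.
\end{enumerate}
For the upper bound we use the inequality of {\sc K\'os}~\cite{Kos}; see also~\cite{Erdelyi}:
\begin{equation}\label{eq:kos}
|\psi(0)|\le2N\nm{\psi}{(0,1)}\qquad\text{if }\psi(t)=\sum_{j=1}^Nc_j\exp(i\lambda_jt),\quad c_j\in\mathbb C,\ \lambda_j\in\R.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
\emph{Step 1. Reduction.}
Let $p=d-1$, and call the functions $v(\cdot,t)$ with $v\in\Sigma_n$ \emph{slices}. We shall find a smooth $G_0$ and a fixed compact set $D$ in the interior of $Q'$ such that
\begin{equation}\label{eq:G0}
\begin{gathered}
|G_0|\le1\ \text{ on }Q',\qquad\nm{G_0}{C^j(Q')}\le CK^j\quad(0\le j\le s),\\
\nm{G_0-\varphi}{D}\ge c\quad\text{for every slice }\varphi.
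\end{gathered}
\end{equation}
Here $K\asymp n^{1/(d-2)}$ in case (i), and $K\asymp n^{1/(d-1)}$ in case (ii).

Given $G_0$, put $G=\chi(1+G_0)/2$, where $0\le\chi\le1$ is a fixed cutoff supported in $Q'$ and equal to $1$ on $D$. The slices are invariant under $\varphi\mapsto2\varphi-1$, so~\eqref{eq:slice} holds. The restrictions on $s$ give $K^s=o(n^2)$, and hence $K=o(n)$. Thus Lemma~\ref{lem:wrinkle} applies, and its boundary satisfies $\nm{h}{C^s}\to0$. The error is homogeneous of degree one in $u$, because $\Sigma_n$ is a cone. Replacing $u$ by $G/\nm{G}{C^s}$ gives $\mc R_n\ge cnK^{-s}$, which is the claimed lower bound in both cases.

\emph{Step 2. The pattern for a general activation.}
Let $D$ be a closed ball in the interior of $Q'$. Take $f$ from (A) with $2n+1$ in place of $n$. After extension and mollification we may assume that $f$ is smooth, is supported in a fixed ball, and satisfies $\nm{f}{C^s}\le C$, while keeping half the distance in (A). Take the largest $K$ with $\binom{K+p-1}{p-1}\le n$, and take $P$ from (C). By (B), the sum of $P$ and a slice is a sum of $2n+1$ ridge functions. Hence $G_0=cK^s(f-P)$ satisfies~\eqref{eq:G0} for a small fixed $c$.

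\emph{Step 3. The pattern for the cosine.}
Take the least integer $K$ with $K^p\ge2(4n+1)$. Put
\[
D=[0,1/10]^p,\qquad\ell=\frac1{20K},\qquad\zeta(y)=\exp\Bigl(\frac{i\pi|y|^2}{K\ell^2}\Bigr).
\]
For $z\in[0,\ell)^p$, consider the matrix with entries $\zeta(z+\ell(j+k))$, indexed by $j,k\in\{0,\dots,K-1\}^p$. Up to unitary diagonal factors it is the Fourier matrix $\exp(2\pi i\,j\cdot k/K)$. Its $K^p$ singular values all equal $K^{p/2}$.

For slices $\varphi_1,\varphi_2$, the function $\varphi=\varphi_1+i\varphi_2$ is a combination of at most $4n+1$ exponentials. The corresponding matrix therefore has rank at most $4n+1\le K^p/2$. By the Eckart--Young theorem,
\[
\sum_{j,k}\bigl|(\zeta-\varphi)(z+\ell(j+k))\bigr|^2\ge K^{2p}/2.
\]
Each value of $j+k$ occurs at most $K^p$ times. Integration over $z$ gives
\[
\nm{\zeta-\varphi}{D}^2\ge(K\ell)^p/2=20^{-p}/2.
\]
So the real or the imaginary part of $\zeta$ satisfies~\eqref{eq:G0}.

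\emph{Step 4. The upper bound.}
Let $\sigma=\cos$ and $B=\infty$, and let $s\ge2$ be arbitrary. Let $z$ be a difference of two elements of $\Sigma_n$. Apply~\eqref{eq:kos}, with $N=4n$, to each component of $\na z$ on the vertical segments of $\Om$. This gives
\[
\nm{\na z}{\Ga}\le\gamma\nm{\na z}{\Om},\qquad\gamma=C(d)n.
\]
Take $\beta=4\gamma^2$. Then $J[z]\ge\frac14(\nm{\na z}{\Om}^2+\beta\nm{z}{\Ga}^2)$.

We recall how this gives the estimate of~\cite{LM}. For $v,w\in\Sigma_n$, put $z=v-w$ and $r=w-u$. Then
\[
J[v-u]-J[r]=J[z]+\int_\Om\na z\cdot\na r-\int_\Ga(z\,\pa_\nu r+r\,\pa_\nu z)+\beta\int_\Ga zr.
\]
Along a minimizing sequence $v=v_j$, the left-hand side has a nonpositive limit. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cea}
\limsup_{j\to\infty}\nm{\na(u-v_j)}{\Om}\le C\bigl(\nm{u-w}{C^1(\overline\Om)}+n\nm{u-w}{\Ga}\bigr).
\end{equation}

It remains to choose $w$. Cut off $u$ outside a small neighborhood of $[-1,1]^d$, and extend $u$ and $h$ with period $2\pi$. Take $k\asymp n^{1/d}$ and $K\asymp n^{1/(d-1)}$ with $(2k+1)^d+(2K+1)^{d-1}\le n$. By Jackson's theorem, some trigonometric polynomial $w_1(x)$ of degree $k$ in each variable satisfies $\nm{u-w_1}{C^j}\le Ck^{j-s}$ for $0\le j\le s$. The boundary residual $R(y)=(u-w_1)(y,h(y))$ then satisfies
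\[
\nm{R}{C^s}\le C,\qquad\nm{R}{C^1}\le Ck^{1-s}.
\]
In the same way, choose $w_2(y)$ of degree $K$ with $\nm{R-w_2}{C^j}\le CK^{j-s}$ for $j=0,1$. Then $w=w_1+w_2\in\Sigma_n$, and
\begin{equation}\label{eq:approx}
\nm{u-w}{C^1(\overline\Om)}\le Cn^{-(s-1)/d},\qquad\nm{u-w}{\Ga}\le Cn^{-s/(d-1)}.
\end{equation}
By~\eqref{eq:cea},
\[
\mc R_n\le C\bigl(n^{-(s-1)/d}+n^{1-s/(d-1)}\bigr).
\]
The second term dominates when $s\le(d-1)^2$, which holds in the range of (ii). The bound tends to zero whenever $s>d-1$. For $2\le s\le d-1$, the lower bound in (ii) shows that $\mc R_n$ does not tend to zero.
\end{proof}

For comparison, insert~\eqref{eq:approx} into Lemma~\ref{lem:pen} with $\beta=n^{s/(d-1)}$. The gradient error of the penalty method with cosine networks then tends to zero uniformly over the same problems, for every $s\ge2$ and $d\ge2$.

\section{Conclusion}
The results limit what can be deduced from the error estimate of~\cite{LM}, or from any other analysis of the global minimizers.
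\begin{enumerate}
\item For tanh ResNets with $d\ge2$, fixed width $m\ge d+2$ and bounded parameters, there is no convergence theorem covering all smooth problems as the depth grows. The penalty method has such a theorem, so the term that makes Nitsche's energy consistent is the cause of the failure.
\item For unrestricted shallow cosine networks, the inverse trace inequality holds and the estimate has the right worst-case order for $2\le s<2(d-1)$. For $d\ge3$, uniform convergence requires more than $d-1$ derivatives.
\end{enumerate}

Our lower bounds concern the gradient error of exact global minimization. They do not describe the iterates of stochastic gradient descent, and they do not conflict with the computations in~\cite{LM}. Theorem~\ref{thm:res} gives divergence on long runs of depths and makes no claim about all large depths. In Theorem~\ref{thm:shallow} the worst problem depends on $n$. Both proofs perturb the boundary, and we do not know whether ResNets can diverge for every $\beta$ with smooth data on an exact cube or ball.

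\end{document}
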